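\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\baselineskip=15pt

\title{A short proof of Lin's determinantal bound for stochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One application of the arithmetic-geometric mean inequality proves Lin's sharp bound
\[
\det(I_n+B)\le 2\left(1-\frac1{n-1}\right)^{n-1},
\]
where $B$ is an $n\times n$ ($n\ge2$) symmetric stochastic matrix with zero diagonal. The proof needs only that the eigenvalues of $B$ are real. A second short argument gives the same bound for $\det J/\prod_iJ_{ii}$ when $J$ is real, symmetric and diagonally balanced, with positive diagonal and off-diagonal entries of any sign.
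\end{abstract}

{\small\noindent AMS subject classification: 15A45, 15B51.}

\section{Introduction}

A real $n\times n$ matrix $J$ is called diagonally balanced if
\[
|J_{ii}|=\sum_{j\ne i}|J_{ij}|,\qquad i=1,\ldots,n.
\]
A square matrix is stochastic if its entries are nonnegative and all its row sums are $1$. Throughout, $n\ge2$ and $I_n$ is the identity matrix.

Lin \cite{Lin} took up the following conjecture of Hillar, S.~Lin and Wibisono \cite{HLW}.

\begin{conjecture}\label{conj}
Every symmetric, diagonally balanced $n\times n$ matrix $J$ with positive entries satisfies
\begin{equation}\label{ratio}
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\le 2\left(1-\frac1{n-1}\right)^{n-1}.
\end{equation}
\end{conjecture}

The main result of \cite{Lin} is the symmetric case of the next theorem.

\begin{theorem}\label{main}
Let $B$ be an $n\times n$ stochastic matrix with zero diagonal and real eigenvalues; in particular, $B$ may be any symmetric stochastic matrix with zero diagonal. Then
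\begin{equation}\label{bound}
\det(I_n+B)\le 2\left(1-\frac1{n-1}\right)^{n-1}.
\end{equation}
For every $n$, equality is attained by a symmetric $B$.
\end{theorem}

Lin's proof combines a lower bound for $\tr B^2$, a determinantal inequality of Borwein, Styan and Wolkowicz \cite{BSW}, and a monotonicity lemma proved by differentiation. The symmetric case also follows from Olkin's later bound for correlation matrices, which comes from a majorization relation between spectra (\cite{Olk}; see also \cite{GKT}).

The aim of this note is to show that Theorem~\ref{main} needs none of these tools. One eigenvalue of $I_n+B$ is $2$, and the arithmetic-geometric mean inequality bounds the product of the others. Setting aside a known eigenvalue in this way is an old device, used for instance in Grimmett's bound on the number of spanning trees \cite{Gri}. We have not seen it applied to (\ref{bound}).

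Because symmetry is not required, Theorem~\ref{main} gives Conjecture~\ref{conj} at once, even when the $J_{ii}$ are unequal. The abstract and the last remark of \cite{Lin} also allow negative entries. The eigenvalue $2$ may then be absent, so we prove that extension separately, in the following form.

\begin{theorem}\label{signed}
Inequality (\ref{ratio}) holds for every real, symmetric, diagonally balanced $n\times n$ matrix $J$ with positive diagonal entries.
\end{theorem}

Both theorems are proved in Section~2.

\section{The proofs and an auxiliary result}

\begin{proof}[Proof of Theorem \ref{main}]
The eigenvalues of a stochastic matrix have modulus at most $1$, and the all-ones vector is an eigenvector for the eigenvalue $1$. So the eigenvalues of $I_n+B$ are $2,\lambda_2,\ldots,\lambda_n$, with every $\lambda_i\ge0$. As $\tr(I_n+B)=n$, the arithmetic-geometric mean inequality gives
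\[
\det(I_n+B)=2\lambda_2\cdots\lambda_n
\le2\left(\frac{\lambda_2+\cdots+\lambda_n}{n-1}\right)^{n-1}
=2\left(\frac{n-2}{n-1}\right)^{n-1}.
\]
If $B_{ij}=\frac1{n-1}$ for all $i\ne j$, then $\lambda_2=\cdots=\lambda_n=\frac{n-2}{n-1}$ and equality holds.
\end{proof}

Now let $J$ be as in Theorem~\ref{signed}, and put
\begin{equation}\label{defB}
D=\operatorname{diag}(J_{11},\ldots,J_{nn}),\qquad B=D^{-1}J-I_n.
\end{equation}
Then $B$ has zero diagonal, and the left side of (\ref{ratio}) equals $\det(I_n+B)$. The eigenvalues of $B$ are real, since $B$ is similar to the symmetric matrix $D^{-1/2}JD^{-1/2}-I_n$. If $J$ has no negative entry, then $B$ is stochastic and Theorem~\ref{main} applies. This proves Conjecture~\ref{conj}.

The next lemma is needed only when $J$ has negative entries. It extends \cite[Lemma 3]{Lin}.

\begin{lemma}\label{lem}
The matrix $B$ in (\ref{defB}) has its eigenvalues in $[-1,1]$, and $\tr B^2\ge\frac n{n-1}$.
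\end{lemma}

\begin{proof}
The matrix $P=(|B_{ij}|)$ is stochastic, so the spectral radius of $B$ is at most $\|B\|_\infty=1$. This gives the first claim.

Since $P$ arises by (\ref{defB}) from the symmetric matrix $(|J_{ij}|)$, its eigenvalues $1,\mu_2,\ldots,\mu_n$ are real, and their sum is $\tr P=0$. Also $B_{ij}B_{ji}=P_{ij}P_{ji}$ for all $i,j$. By the Cauchy-Schwarz inequality,
\[
\tr B^2=\tr P^2=1+\sum_{i=2}^n\mu_i^2\ge1+\frac1{n-1}.\qedhere
\]
\end{proof}

We finish with Jensen's inequality. The step is an elementary form of the Gauss-Radau estimate that Bai and Golub \cite{BG} used to bound determinants.

\begin{proof}[Proof of Theorem \ref{signed}]
By Lemma~\ref{lem}, the eigenvalues $\lambda_1,\ldots,\lambda_n$ of $I_n+B$ lie in $[0,2]$. We may assume that they are positive, since otherwise the determinant is $0$. The weights $w_i=(2-\lambda_i)/n$ are nonnegative with sum $1$. With $c=1-\frac1{n-1}$, Lemma~\ref{lem} gives
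\[
0<\sum_iw_i\lambda_i=\frac1n\tr\bigl[(I_n-B)(I_n+B)\bigr]=1-\frac{\tr B^2}n\le c.
\]
For $x>0$ let
\[
h(x)=\int_0^1\frac{dt}{tx+2(1-t)},\qquad\text{so that}\qquad(2-x)h(x)=\log\frac2x.
\]
The integrand is convex and decreasing in $x$, hence so is $h$. Jensen's inequality and the identity $2-c=\frac n{n-1}$ yield
\[
\log\frac{2^n}{\det(I_n+B)}=n\sum_iw_ih(\lambda_i)
\ge n\,h\Bigl(\sum_iw_i\lambda_i\Bigr)\ge n\,h(c)=(n-1)\log\frac2c.
\]
Thus $\det(I_n+B)\le2c^{n-1}$, which is (\ref{ratio}).
\end{proof}

\begin{remark}
In \cite{Lin}, Conjecture~\ref{conj} is reduced to symmetric stochastic matrices by taking $J_{ii}=1$. This normalization does not preserve symmetry and balance together. For example, the matrix
\[
J=\begin{pmatrix}3&2&1\\2&3&1\\1&1&2\end{pmatrix}
\]
has $\det J/\prod_iJ_{ii}=\frac49$, whereas the only $3\times3$ symmetric stochastic $B$ with zero diagonal has $\det(I_3+B)=\frac12$. This is why Theorem~\ref{main} is stated for real eigenvalues.
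\end{remark}

\begin{remark}
The proof of Theorem~\ref{main} also settles equality in Conjecture~\ref{conj}. Equality forces $\lambda_2=\cdots=\lambda_n=\frac{n-2}{n-1}$. The matrix $B$ in (\ref{defB}) is diagonalizable, so $B+\frac1{n-1}I_n$ then has rank one. Its rows have the same nonzero sum and therefore coincide, so all its entries equal its diagonal entries $\frac1{n-1}$. Hence $J_{ii}=(n-1)J_{ij}=J_{jj}$ for all $i\ne j$. Thus equality holds exactly when the off-diagonal entries of $J$ are all equal.
\end{remark}

\begin{remark}
The hypothesis on the eigenvalues in Theorem~\ref{main} cannot be dropped: the permutation matrix $B$ of a $3$-cycle has $\det(I_3+B)=2>\frac12$. In Theorem~\ref{signed}, diagonal entries of mixed sign cannot be allowed: for $J=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ the left side of (\ref{ratio}) is $2$ and the right side is $0$. A negative diagonal is covered by passing to $-J$.
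\end{remark}

\end{document}
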